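\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\lbc}{\ell_{\mathrm{BC}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Rot}{Rot}

\title{Relative Loss Governs the Butterfly Effect:\\
Exact Error Amplification in Linear Behavior Cloning and Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Checkpoints with nearly equal behavior cloning loss can behave very differently in
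closed loop. We identify the quantity that governs this for linear policies on linear
systems whose uncontrolled dynamics are nonexpansive, a class that includes linear
autoregression. If a policy's ridge-regularized loss is within a \emph{factor}
$\kappa$ of the minimum, its rollout second moments at step $h$ are at most
$\kappa^h$ times the regularized moments of the expert. The expert may be nonlinear,
and no coverage is required. The underlying Lyapunov inequalities describe exactly
the closed loops compatible with the data, and for invertible linear experts the rate
$\kappa$, optimized over the ridge parameter, is attained for every policy. We draw
three consequences for training. SGD noise alone causes exponential blowup at
arbitrarily small loss. Iterate averaging prevents blowup over horizon $H$ in
$\widetilde O(H)$ steps, which is optimal up to a logarithm for learners that see
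shuffled data. Finally, without weight decay, a suitable exponential moving average
still succeeds in $\widetilde O(H)$ steps, while the last iterate needs
$e^{\Omega(H)}$ steps under every schedule of learning rates and momenta.
\end{abstract}

\section{Introduction}

A cloned policy is fitted to predict one action and is then asked to produce a
thousand in a row. An autoregressive forecaster is used in the same way. In both cases
the model's errors change its later inputs, so a small prediction loss need not give a
good rollout.

\citet{block2023} showed that the optimizer plays a large part in this gap. In their
behavior cloning (BC) experiments, rollout reward swings between adjacent checkpoints
while validation loss hardly moves, even with unlimited data from a deterministic
expert. They traced the swings to minibatch noise, named the effect \emph{gradient
variance amplification} (GVA), and found that an exponential moving average (EMA) of
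the iterates largely removes it.

Their theory consists mainly of separate examples: a system that amplifies a
worst-case perturbation, and a one-step problem in which EMA reduces variance. It
gives no closed-loop guarantee for EMA, and the authors note that it does not decide
between averaging and learning rate decay. We therefore ask:
\begin{quote}
\emph{Which property of a checkpoint determines how fast its errors grow? Can
averaging secure that property when no learning rate schedule can?}
\end{quote}
We answer both questions for linear systems. When the data excite every direction
well, SGD recovers a linear expert and there is little to explain. We make no such
assumption. Some directions then remain partly learned after any polynomial amount of
training. They contribute almost nothing to the loss, but they can decide whether the
closed loop is stable.

\subsection{Contributions}

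\textbf{An exact law of error amplification.}
In Section~\ref{sec:diagnosis}, we show that amplification is controlled by the ratio
of a checkpoint's regularized loss to the smallest attainable regularized loss
(Theorem~\ref{thm:law}). We prove a converse that characterizes every closed loop
compatible with the data (Theorem~\ref{thm:exact}). For invertible linear experts, the
policies that never amplify exponentially are precisely the ridge regression solutions
and their limits.

\textbf{A proof that GVA occurs.}
We give a deterministic planar system on which every iterate of full-batch gradient
descent is safe, while every late SGD checkpoint blows up with constant probability
(Theorem~\ref{thm:gva}). The growth exponent is proportional to the learning rate and
does not shrink with the loss.

\textbf{Closed-loop guarantees for EMA.}
In Section~\ref{sec:ema}, we prove that averaged SGD competes with an arbitrary expert
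on all convex quadratic costs after $\widetilde O(H)$ steps (Theorem~\ref{thm:ema}).
The bound involves no condition number, and its dependence on $H$ is nearly optimal
(Proposition~\ref{prop:horizon}).

\textbf{An exponential separation between averaging and scheduling.}
In Section~\ref{sec:schedules}, we show that without weight decay, the last iterate
needs $e^{\Omega(H)}$ steps under every schedule (Theorem~\ref{thm:schedules}). This
holds even when the gradients are noiseless, so averaging has a benefit beyond
variance reduction.

\subsection{Related work}

Compounding error in imitation was analyzed by \citet{ross2010}. \citet{foster2024}
obtain horizon-free bounds for log-loss BC, but these need Hellinger closeness to the
expert, which an inexact deterministic policy with continuous actions lacks.
\citet{simchowitz2025} prove that smooth deterministic imitators can suffer
exponential compounding on open-loop stable systems, whatever the learning algorithm.
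Known remedies include action chunking and noisy data collection \citep{zhang2025}, and
constraints derived from a known system \citep{havens2021}. \citet{seo2026} studies
how controller gains affect amplification. We keep the data and the policy class fixed
and show that the optimizer alone can separate polynomial from exponential behavior.

In ordinary least squares, the methods that we separate are close. Step decay is
within a logarithm of averaging \citep{ge2019}, and in some power-law regimes a
cooldown matches it up to a constant \citep{colomban2026}. \citet{sandler2023} exhibit
an equivalence between averaging and decay. The risk of gradient flow is at most
$1.69$ times that of ridge regression \citep{ali2019}.

We build on several known ideas. That the exact least-squares gain does not increase
second moments is standard in linear quadratic control \citep[e.g.,][]{cohen2018}, and
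underlies the stability of Yule--Walker estimates. This is the limiting case
$\lambda=0$, $\kappa=1$ of Theorem~\ref{thm:law}. Theorem~\ref{thm:exact}(a) is a
matrix form of the interpolation theorem for Hilbert couples of \citet{ameur2003}, and
part (b) uses the scaling argument for structured singular values of
\citet{doyle1982}. We prove both directly. Reasoning about all systems consistent with
the data is common in data-driven control \citep{vanwaarde2022}, where transitions are
observed. The relative excess loss of SGD is the \emph{misadjustment} of
\citet{widrow1976}. Our analysis of averages uses the telescoping argument of
\citet{polyak1992} and the observation of \citet{neu2018} that geometric averaging
emulates ridge regression.

\section{Preliminaries}

\paragraph{Systems and demonstrations.}
States $x_h\in\R^d$ and actions $u_h\in\R^m$ evolve for $H\ge2$ steps according to
\[
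x_{h+1}=Ax_h+Bu_h+w_h,\qquad \|A\|\le1 .
\]
The noise $w_h$ has mean zero and covariance $W$, possibly zero, and is independent of
the history through $u_h$. The learner does not know the \emph{plant} $G=[A\ \ B]$.
The expert may be nonlinear, randomized and history dependent. Writing
$z_h=(x_h,u_h)$, we assume that its second moment
\[
S=\E[z_hz_h^\top]=\begin{bmatrix}\Sigma&C^\top\\ C&\E[u_hu_h^\top]\end{bmatrix}
\]
does not depend on $h$. Remark~\ref{rem:scope} removes this assumption. We also assume
$\E[u_hu_h^\top]\succ0$, which can be arranged by discarding unused action directions.

Autoregression is a special case. Given any second-order stationary sequence, let $x_h$
be a window of past values and $u_h$ the next value. Then $A$ is a shift, so
$\|A\|\le1$, and $w_h=0$.

\paragraph{Behavior cloning and regret.}
Let $z=(x,u)$ be the pair at a uniformly random step of a demonstration. The policy
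$u=Kx$ has loss $\lbc(K)=\E\|u-Kx\|^2$. Let $S_h^K$ be the second moment of $z_h$ when
this policy is rolled out from the same initial distribution. For a cost $z^\top Qz$
with $Q\succeq0$, the regret is
\[
\Reg(K)=\frac1H\sum_{h=1}^H\tr\big(Q(S_h^K-S)\big).
\]
Our main negative results use \emph{planar instances}. These have $d=m=2$, $W=0$,
$\|B\|\le3$, the expert $u=x$, and the cost $\|u-x\|^2$. Their demonstrations satisfy
$\|x\|\le1$, and the expert's closed loop satisfies $\|(A+B)^h\|\le2$ for all $h$.

\paragraph{Training.}
SGD with learning rate $\eta$ and weight decay $\lambda$ is
\begin{equation}\label{eq:sgd}
K_0=0,\qquad K_{t+1}=K_t+\eta\big(\widehat C_t-K_t\widehat\Sigma_t-\lambda K_t\big),
\end{equation}
where $\widehat C_t$ and $\widehat\Sigma_t$ average $ux^\top$ and $xx^\top$ over a
fresh minibatch of pairs or of whole trajectories. The EMA with rates $\gamma_t$ is
$\widetilde K_0=K_0$, $\widetilde K_{t+1}=(1-\gamma_t)\widetilde K_t+\gamma_tK_{t+1}$.
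Our upper bounds for SGD assume the normalization
\begin{equation}\label{eq:moment}
\E\big[\|x\|^2zz^\top\big]\preceq S .
\end{equation}
It holds if $\|x\|\le1$, or if $z$ is centered Gaussian with $\tr\Sigma\le1/3$. It
implies $\E\|x\|^4\le\E\|x\|^2$, and hence $\tr\Sigma\le1$.

\paragraph{Notation.}
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\F$ the Frobenius norm and
$\rho(\cdot)$ the spectral radius. The matrix $\Pi=\diag(I_d,0_m)$ projects $z$ onto
the state, and $\Rot(\vartheta)$ is the planar rotation by $\vartheta$.

\section{Diagnosis of error amplification: relative loss}\label{sec:diagnosis}

\subsection{Relative loss controls rollouts}

For $\lambda>0$, consider the matrix-valued ridge loss
\[
L_\lambda(K)=\E\big[(u-Kx)(u-Kx)^\top\big]+\lambda KK^\top .
\]
Let $P_\lambda=\Sigma+\lambda I$. The ridge solution $K_\lambda=CP_\lambda^{-1}$
minimizes $L_\lambda$ in the semidefinite order, with value
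$R_\lambda=L_\lambda(K_\lambda)\succ0$. We call $\{K_\lambda:\lambda>0\}$ the
\emph{ridge path}.

\begin{definition}[Relative loss]
Let $\kappa_\lambda(K)$ be the least $\kappa$ with $L_\lambda(K)\preceq\kappa
R_\lambda$, and let $\kappa(K)=\inf_{\lambda>0}\kappa_\lambda(K)$.
\end{definition}

For scalar actions, $\kappa_\lambda$ is the regularized loss divided by its minimum.
In general it is the largest such ratio over directions in action space. It depends
only on $K$ and $S$, so computing it requires neither the plant nor any rollouts.

\begin{theorem}[Amplification law]\label{thm:law}
For every policy $K$, every $\lambda>0$ and every $h\le H$,
\[
S_h^K\preceq\kappa_\lambda(K)^h\,(S+\lambda\Pi).
\]
Consequently, for all $Q\succeq0$,
\begin{equation}\label{eq:regret}
\Reg(K)\le\big(\kappa_\lambda(K)^H-1\big)\tr(QS)+\kappa_\lambda(K)^H\,\lambda\tr(Q\Pi).
\end{equation}
\end{theorem}

In particular, the ridge solution has regret at most $\lambda\tr(Q\Pi)$ at every
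horizon, however poorly it predicts the expert. All proofs are in
Appendix~\ref{app:proofs}.

\begin{remark}[The assumptions]\label{rem:scope}
If the plant and the moments vary with $h$ and one gain is fitted per step, the same
proof applies, with $\kappa_\lambda^h$ replaced by the product of the first $h$
relative losses. The condition $\|A\|\le1$ cannot be weakened to $\rho(A)<1$, for the
reason identified by \citet{simchowitz2025}. For example, take the nilpotent matrix
$A=\left[\begin{smallmatrix}-2&4\\-1&2\end{smallmatrix}\right]$, with $B=I-A$, $u=x$
and $\Sigma=\diag(1,\lambda^2)$. Then $\rho(A+BK_\lambda)\to2$ as $\lambda\to0$.
\end{remark}

\subsection{The law is exact}

The plants compatible with $S$ form the set
\[
\mathcal G(S)=\big\{G=[A\ \ B]:\ \|A\|\le1,\ \ GSG^\top\preceq\Sigma\big\}.
\]
Indeed, constant moments force $\Sigma=GSG^\top+W$. Conversely, for each
$G\in\mathcal G(S)$, a linear Gaussian expert and Gaussian noise with
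$W=\Sigma-GSG^\top$ produce pairs with law $\mathcal N(0,S)$. Shuffled pairs cannot
distinguish these plants.

\begin{theorem}[Converse]\label{thm:exact}
Fix $S$ and any policy $K$.
\begin{enumerate}
\item[(a)] A matrix $M$ equals $A+BK$ for some plant in $\mathcal G(S)$ if and only if
\begin{equation}\label{eq:lyap}
M^\top P_\lambda^{-1}M\preceq
P_\lambda^{-1}+(K-K_\lambda)^\top R_\lambda^{-1}(K-K_\lambda)
\qquad\text{for all }\lambda>0 .
\end{equation}
\item[(b)] If $\Sigma\succ0$ and the expert is $u=K_\star x$ with $K_\star$
invertible, then
\[
\max_{[A\ B]\in\mathcal G(S)}\rho(A+BK)^2=\kappa(K).
\]
The maximum is attained with $W=0$. It equals $1$ if and only if $K$ lies on the ridge
path or is one of its endpoints, $0$ and $K_\star$.
\end{enumerate}
\end{theorem}

Each ridge parameter supplies one Lyapunov inequality, and part (a) says that nothing
else about the closed loop follows from $S$. Part (b) applies to every checkpoint,
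whichever optimizer produced it. If $\kappa(K)=1.01$, some compatible plant multiplies
a squared state norm by $1.01^{1000}>2\cdot10^4$ in a thousand steps.

\begin{enumerate}
\item[(F1)] \textbf{Worst-case amplification depends on relative loss.} Multiplying $S$
by a small constant makes $\lbc(K)$ small and leaves $\kappa(K)$ unchanged. Bounded
amplification over horizon $H$ corresponds to $\kappa(K)=1+O(1/H)$.
\end{enumerate}

\subsection{Understanding GVA: noise moves checkpoints off the ridge path}

With weight decay, full-batch gradient descent converges to the ridge path. SGD
fluctuates around it, and the relative size of the fluctuations is set by the learning
rate.

\begin{proposition}\label{prop:raw}
Assume \eqref{eq:moment}, $\eta\le1/3$ and $0<\lambda\le1$. The iterates
\eqref{eq:sgd} satisfy
\[
\frac1T\sum_{t<T}\E[\kappa_\lambda(K_t)-1]\le\eta m+\frac{m}{\eta\lambda T}.
\]
\end{proposition}

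A typical late checkpoint therefore amplifies by at most $e^{O(\eta mH)}$. The next
result shows that an exponent of order $\eta H$ occurs on a plant fixed before
training.

\begin{theorem}[GVA at arbitrarily small loss]\label{thm:gva}
There are absolute constants $c,\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and
$0<s\le1/2$, some planar instance has the following property. Run \eqref{eq:sgd} with
one pair per step and weight decay $s$. For every $t\ge\log(1/\eta)/(\eta s)$, there
are two events, each of probability at least $c$, on which respectively
\[
\Reg(K_t)\le s\qquad\text{and}\qquad\Reg(K_t)\ge\frac{s\,(1+\eta)^{2H-2}}{16H}.
\]
On both events, $\lbc(K_t)=(1+O(\sqrt\eta))\,s/2$. With population gradients, every
iterate has regret at most $2s$.
\end{theorem}

\citet[Appendix C.1]{block2023} show that GVA is absent in marginally stable linear
systems once $\|K-K_\star\|=O(1/H)$. Our instance does not meet that hypothesis. Its
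nonzero states are rare, so the loss is small while the gain is only half learned.

\begin{enumerate}
\item[(F2)] \textbf{Gradient noise alone causes exponential amplification}, with
unlimited data, deterministic dynamics and a realizable expert. Good and bad
checkpoints have nearly the same loss.
\end{enumerate}

\section{Mitigating amplification: stabilizers versus schedules}

\subsection{A closed-loop guarantee for iterate averaging}\label{sec:ema}

We analyze two averages. The first is the usual EMA, combined with weight decay and a
learning rate that may be an absolute constant. The second uses no weight decay and
anneals the EMA rate instead.

\begin{theorem}[EMA prevents amplification]\label{thm:ema}
Assume \eqref{eq:moment}, $\eta\le1/3$ and $0<\lambda\le1$.
\begin{enumerate}
\item[(a)] Run SGD with weight decay $\lambda$, and take
$\gamma_t\equiv\gamma\le\eta^2\lambda$. If $T\ge\gamma^{-1}\log(1/\gamma)$, then
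\[
\E[\kappa_\lambda(\widetilde K_T)-1]\le33\,m\gamma/\lambda .
\]
\item[(b)] Run SGD without weight decay, and take
$\gamma_t=\eta\lambda/\big((1+\eta\lambda)^{t+2}-1\big)$. If
$T\ge2(\eta\lambda)^{-1}\log(1/\eta)$, then
\[
\E[\kappa_\lambda(\widetilde K_T)-1]\le72\,m\eta .
\]
\end{enumerate}
Hence, for $\epsilon,\delta\in(0,1]$, either method can be tuned so that after
$T=\widetilde O\big(mH/(\lambda\epsilon\delta)\big)$ steps, with probability at least
$1-\delta$,
\[
S_h^{\widetilde K_T}\preceq e^{\epsilon}(S+\lambda\Pi)\qquad\text{for all }h\le H .
\]
\end{theorem}

The number of steps does not depend on $d$, on $B$, on the smallest eigenvalue of
$\Sigma$, or on the approximation error. The factor $H$ cannot be removed by any
method that trains on shuffled pairs.

\begin{proposition}\label{prop:horizon}
Let $H\ge100$. Consider any learner that outputs a gain $K$ from at most $H/400$
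independent pairs. There is an instance satisfying \eqref{eq:moment}, with $d=1$,
$m=2$ and $\tr Q=3$, on which $\Reg(K)\ge1/12$ with probability at least $1/12$.
\end{proposition}

\begin{enumerate}
\item[(F3)] \textbf{Averaged SGD competes with any expert on convex quadratic costs},
using a number of pairs that is optimal in $H$ up to a logarithm.
\end{enumerate}

\subsection{Can a learning rate schedule replace averaging?}\label{sec:schedules}

With weight decay, a small learning rate can. By Proposition~\ref{prop:raw}, taking
$\eta=O(1/(mH))$ makes a typical checkpoint safe. Without weight decay, the answer is
no. Consider the following methods, each run for $T\ge1$ steps from $K_0=K_{-1}=0$:
\begin{enumerate}
\item[(i)] the last iterate of
$K_{t+1}=K_t+\eta_t(\widehat C_t-K_t\widehat\Sigma_t)+\beta_t(K_t-K_{t-1})$, with
arbitrary $\eta_t>0$ and $\beta_t\ge0$;
\item[(ii)] an average of SGD iterates with constant $\eta\in(0,1]$, no weight decay,
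and nondecreasing weights, such as a uniform average, a tail average or a
bias-corrected EMA with fixed rate.
\end{enumerate}
The hyperparameters may depend on $H$ and $T$, but are fixed before the instance is
chosen.

\begin{theorem}[Schedules need exponential time]\label{thm:schedules}
There are absolute constants $c,H_0>0$ such that the following holds for $H\ge H_0$.
Take any method of type (i) or (ii), run on minibatches containing any numbers of
whole trajectories. On some planar instance, its output $K$ is deterministic and
satisfies
\[
\Reg(K)=\lbc(K)\ge\frac12\qquad\text{or}\qquad\Reg(K)\ge\frac{e^{cH}}{T^2}.
\]
\end{theorem}

These methods therefore need $e^{\Omega(H)}$ steps to reach regret below $1/2$ on all
planar instances. On the same instances, \eqref{eq:regret} reads
$\Reg\le2\lambda\kappa_\lambda^H$. So the EMA of Theorem~\ref{thm:ema}(b) reaches
regret $\epsilon$ with probability $0.99$ in $\widetilde O(H/\epsilon)$ steps.

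The mechanism is simple. Along an eigenvector of $\Sigma$ with eigenvalue $s$, a
gradient method leaves a fraction $p(s)$ of the expert unlearned, where $p$ is a
polynomial. Ridge regression leaves $\lambda/(s+\lambda)$, which is strictly
log-convex. Schedules and momentum produce only real-rooted polynomials, which are
log-concave up to their first root. Thus two partly learned directions correspond to
different values of $\lambda$, and Theorem~\ref{thm:exact} converts the mismatch into
instability. For example, formula \eqref{eq:diag} below gives $\kappa>1.07$ for
gradient flow at time $t$ on $\Sigma=t^{-1}\diag(1/4,4)$, however large $t$ is.

\begin{enumerate}
\item[(F4)] \textbf{Averaging can be exponentially faster than every schedule.} The
weights matter: without weight decay, averages that favor late iterates fail too.
\end{enumerate}

\section{Discussion and conclusion}

In nonexpansive linear systems, a checkpoint can amplify errors exponentially only if
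it lies off the ridge path. Gradient noise is one cause of such a displacement, and
early stopping is another. The usual EMA removes the first, weight decay removes the
second, and a suitably annealed EMA with a small learning rate removes both.

\paragraph{Limits of the results.}
We treat linear plants, linear policies and quadratic costs. The lower bounds concern
worst-case plants, and we do not claim that typical plants attain them. The
experiments of \citet{block2023} combine weight decay with EMA, as in
Theorem~\ref{thm:ema}(a), but they use neural policies, AdamW and contact dynamics,
which our theorems do not cover.

\paragraph{Checkpoint selection.}
Relative loss can be computed for the last layer of a network by refitting that layer.
Whether this predicts rollout quality in nonlinear systems is an open question that
can be tested directly.

\appendix
\section{Proofs}\label{app:proofs}

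We first record some identities. Write $S_\lambda=S+\lambda\Pi$,
$Z=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$ and $\Delta=K-K_\lambda$.
Since $\E[uu^\top]\succ0$, we have $S_\lambda\succ0$. Completing the square gives
\begin{equation}\label{eq:pyth}
L_\lambda(K)=R_\lambda+\Delta P_\lambda\Delta^\top ,
\end{equation}
where $R_\lambda$ is the Schur complement of $P_\lambda$ in $S_\lambda$. Block
inversion gives
\[
N_\lambda:=Z^\top S_\lambda^{-1}Z=P_\lambda^{-1}+\Delta^\top R_\lambda^{-1}\Delta,
\]
which is the right side of \eqref{eq:lyap}. Therefore
\begin{equation}\label{eq:kappa}
\kappa_\lambda(K)=1+\big\|R_\lambda^{-1/2}\Delta P_\lambda^{1/2}\big\|^2
=\max_{y\ne0}\frac{y^\top N_\lambda y}{y^\top P_\lambda^{-1}y}
=\big\|S_\lambda^{-1/2}ZP_\lambda^{1/2}\big\|^2 .
\end{equation}
We also use the fact that, for $X,Y\succ0$, the inequalities $MXM^\top\preceq Y$ and
$M^\top Y^{-1}M\preceq X^{-1}$ are equivalent. Both say $\|Y^{-1/2}MX^{1/2}\|\le1$.

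\subsection{Proof of Theorem~\ref{thm:law}}

Let $\kappa=\kappa_\lambda(K)\ge1$. By \eqref{eq:kappa},
$ZP_\lambda Z^\top\preceq\kappa S_\lambda$. Let $X_h$ be the second moment of the
learner's state, so that $X_1=\Sigma\preceq P_\lambda$. If
$X_h\preceq\kappa^{h-1}P_\lambda$, then $S_h^K=ZX_hZ^\top\preceq\kappa^hS_\lambda$, and
\[
X_{h+1}=GS_h^KG^\top+W\preceq\kappa^h\big(GSG^\top+W+\lambda AA^\top\big)
\preceq\kappa^hP_\lambda .
\]
The last step uses $GSG^\top+W=\Sigma$ and $\|A\|\le1$. Induction gives the first
claim, and taking the trace against $Q$ gives \eqref{eq:regret}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Part (a).}
If $G\in\mathcal G(S)$, then $GS_\lambda G^\top\preceq P_\lambda$, so
$G^\top P_\lambda^{-1}G\preceq S_\lambda^{-1}$. Multiplying by $Z^\top$ and $Z$ gives
\eqref{eq:lyap} for $M=GZ$.

Conversely, assume \eqref{eq:lyap}, or equivalently
$MN_\lambda^{-1}M^\top\preceq P_\lambda$ for all $\lambda>0$. On the affine space
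$\mathcal A=\{G:GZ=M\}$, define
\[
f(G;\Lambda_1,\Lambda_2)=\tr\big(\Lambda_1(GSG^\top-\Sigma)\big)
+\tr\big(\Lambda_2(G\Pi G^\top-I)\big).
\]
Suppose first that $\Lambda_1,\Lambda_2\succ0$. Simultaneous diagonalization gives a
basis $v_1,\dots,v_d$ and numbers $\lambda_i>0$ with $\Lambda_1=\sum_iv_iv_i^\top$ and
$\Lambda_2=\sum_i\lambda_iv_iv_i^\top$. Define $G$ by
\[
G^\top v_i=S_{\lambda_i}^{-1}ZN_{\lambda_i}^{-1}M^\top v_i .
\]
Then $Z^\top G^\top v_i=M^\top v_i$ for all $i$, so $G\in\mathcal A$. Moreover,
\[
f(G;\Lambda_1,\Lambda_2)=\sum_iv_i^\top\big(GS_{\lambda_i}G^\top-P_{\lambda_i}\big)v_i
=\sum_iv_i^\top\big(MN_{\lambda_i}^{-1}M^\top-P_{\lambda_i}\big)v_i\le0 .
\]
Adding $\epsilon I$ to both multipliers lowers $f$ by at most $\epsilon(\tr\Sigma+d)$,
uniformly in $G$. Hence $\inf_{G\in\mathcal A}f\le0$ for all
$\Lambda_1,\Lambda_2\succeq0$.

The function $f$ is convex in $G$ and linear in the multipliers. Apply Sion's minimax
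theorem, with the semidefinite multipliers restricted to the compact set
$\tr(\Lambda_1+\Lambda_2)=1$. This gives
\[
\inf_{G\in\mathcal A}\ \max\big\{\lambda_{\max}(GSG^\top-\Sigma),\
\lambda_{\max}(G\Pi G^\top-I)\big\}\le0 .
\]
The objective is coercive because $S+\Pi\succ0$, so the infimum is attained. Since
$G\Pi G^\top=AA^\top$, a minimizer belongs to $\mathcal G(S)$.

\paragraph{Part (b).}
By (a) and \eqref{eq:kappa}, every compatible closed loop satisfies
$M^\top P_\lambda^{-1}M\preceq\kappa_\lambda P_\lambda^{-1}$ for all $\lambda$. Thus
$\rho(M)^2\le\kappa(K)$.

For the reverse inequality, write $K=K_\star\Phi$. Given orthogonal matrices $A$ and
$U$, set
\begin{equation}\label{eq:plant}
A_\star=\Sigma^{1/2}U\Sigma^{-1/2},\qquad B=(A_\star-A)K_\star^{-1}.
\end{equation}
Then $GSG^\top=A_\star\Sigma A_\star^\top=\Sigma$, so this plant is compatible, with
$W=0$. Its closed loop is $M=A_\star\Phi+A(I-\Phi)$. The factorization
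\[
S_\lambda=FF^\top,\qquad
F=\begin{bmatrix}\Sigma^{1/2}&\sqrt\lambda I\\K_\star\Sigma^{1/2}&0\end{bmatrix},
\]
shows that
\begin{equation}\label{eq:N}
y^\top N_\lambda y=\|F^{-1}Zy\|^2=\|\Sigma^{-1/2}\Phi y\|^2+\lambda^{-1}\|(I-\Phi)y\|^2 .
\end{equation}
If $\Phi=0$ or $\Phi=I$, then $\kappa_\lambda\to1$ as $\lambda\to\infty$ or
$\lambda\to0$ respectively, and $A=U=I$ attains the bound. Otherwise
$\kappa_\lambda\to\infty$ at both ends, so $\kappa=\kappa(K)$ is attained at some
$\lambda>0$. In this case $\kappa=1$ if and only if $K=K_\lambda$, by
\eqref{eq:kappa}.

Fix this $\lambda$. The maximizers of the quotient in \eqref{eq:kappa}, together with
$0$, form a subspace $E$. At $y\in E\setminus\{0\}$, the derivative of the quotient in
$\lambda$ has the sign of
\[
g(y)=\kappa\|P_\lambda^{-1}y\|^2-\lambda^{-2}\|(I-\Phi)y\|^2 .
\]
If the quadratic form $g$ had no zero in $E\setminus\{0\}$, it would have a constant
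sign there. By Danskin's theorem, a small change of $\lambda$ would then decrease
$\kappa_\lambda$, contradicting minimality. So $g(y)=0$ for some nonzero $y\in E$.

Put $v=P_\lambda^{-1}y$. The identities $g(y)=0$ and
$y^\top N_\lambda y=\kappa v^\top P_\lambda v$ give
\[
\|(I-\Phi)y\|=\sqrt\kappa\,\|\lambda v\|,\qquad
\|\Sigma^{-1/2}\Phi y\|=\sqrt\kappa\,\|\Sigma^{1/2}v\| .
\]
We can therefore choose orthogonal $A$ and $U$ with $A(I-\Phi)y=\sqrt\kappa\lambda v$
and $U\Sigma^{-1/2}\Phi y=\sqrt\kappa\,\Sigma^{1/2}v$. When $d=2$, both can be
rotations. Then $My=\sqrt\kappa(\Sigma+\lambda I)v=\sqrt\kappa\,y$. \qed

\subsection{Proofs of Proposition~\ref{prop:raw} and Theorem~\ref{thm:ema}}

Replacing $u$ by $R_\lambda^{-1/2}u$ multiplies every iterate by $R_\lambda^{-1/2}$,
and preserves both \eqref{eq:moment} and the relative losses. So assume $R_\lambda=I$,
and write $P=P_\lambda$. By \eqref{eq:pyth} and \eqref{eq:kappa}, every $K$ satisfies
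\[
\kappa_\lambda(K)-1\le\|\Delta P^{1/2}\|_\F^2\le\lambda^{-1}\|\Delta P\|_\F^2,\qquad
\lbc(K)\le m+\|\Delta P^{1/2}\|_\F^2 .
\]
Also $\|K_\lambda\|_\F^2\le m/\lambda$. Define
\[
\Delta_t=K_t-K_\lambda,\qquad a_t=\E\|\Delta_t\|_\F^2,\qquad
e_t=\E\|\Delta_tP^{1/2}\|_\F^2,
\]
and the martingale differences
$\xi_t=(\widehat C_t-K_t\widehat\Sigma_t)-(C-K_t\Sigma)$. Jensen's inequality and
\eqref{eq:moment} give
\begin{equation}\label{eq:noise}
\E\|\xi_t\|_\F^2\le\E\|\widehat C_t-K_t\widehat\Sigma_t\|_\F^2
\le\E\lbc(K_t)\le m+e_t .
\end{equation}

\paragraph{Proposition~\ref{prop:raw}.}
With weight decay, $\Delta_{t+1}=\Delta_t(I-\eta P)+\eta\xi_t$. Since $\|P\|\le2$ and
$\eta\le1/3$,
\begin{equation}\label{eq:descent}
a_{t+1}\le a_t-2\eta e_t+2\eta^2e_t+\eta^2(m+e_t)\le a_t-\eta e_t+\eta^2m .
\end{equation}
Summing over $t<T$ and using $a_0\le m/\lambda$ proves the proposition. Because
$e_t\ge\lambda a_t$, induction also gives $a_t\le m/\lambda$ for all $t$.

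\paragraph{Theorem~\ref{thm:ema}(a).}
We have $\widetilde K_T=\sum_{t=0}^T\omega_tK_t$, where
$\omega_0=(1-\gamma)^T\le\gamma$ and $\omega_t=\gamma(1-\gamma)^{T-t}$ for $t\ge1$.
Extended by zero on both sides, the weights have total variation at most $4\gamma$.
Summation by parts in \eqref{eq:descent} yields
\[
\sum_t\omega_te_t\le\eta m+\frac{4\gamma m}{\eta\lambda}\le5\eta m\le2m .
\]
Averaging the recursion for $\Delta_t$ gives
\[
(\widetilde K_T-K_\lambda)P=\frac1\eta\sum_t\omega_t(\Delta_t-\Delta_{t+1})
+\sum_t\omega_t\xi_t .
\]
By summation by parts, the first term has root mean square Frobenius norm at most
$4\gamma\eta^{-1}\sqrt{m/\lambda}\le4\sqrt{\gamma m}$. The second has mean square at
most $\gamma\sum_t\omega_t(m+e_t)\le3\gamma m$. The claim follows from
$(4+\sqrt3)^2\le33$.

\paragraph{Theorem~\ref{thm:ema}(b).}
Let $q=1/(1+\eta\lambda)$. The stated rates give weights
$\omega_t=q^t(1-q)/(1-q^{T+1})$. The condition on $T$ implies $q^T\le\eta$, so
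$\omega_t\le2\eta\lambda q^t$. Since $K_0=0$ and
$\omega_{t-1}-\omega_t=\eta\lambda\omega_t$,
\[
\sum_{t=0}^T\omega_t(K_{t+1}-K_t)=\eta\lambda\widetilde K_T+\omega_TK_{T+1}.
\]
The left side also equals $\eta(C-\widetilde K_T\Sigma+\sum_t\omega_t\xi_t)$. Hence
\begin{equation}\label{eq:geo}
(\widetilde K_T-K_\lambda)P=\sum_t\omega_t\xi_t-\frac{\omega_T}{\eta}K_{T+1}.
\end{equation}
Write $\ell_t=\E\lbc(K_t)$. Convexity of $\lbc$, the bound $\lbc(K_\lambda)\le m$, and
\eqref{eq:noise} give
\[
a_{t+1}\le a_t+\eta(m-\ell_t)+\eta^2\ell_t\le a_t+\eta m-\eta\ell_t/2 .
\]
The weights decrease, so $\sum_t\omega_t\ell_t\le2m+2\omega_0a_0/\eta\le6m$. Thus the
first term in \eqref{eq:geo} has mean square at most $6m\omega_0\le12\eta\lambda m$.
The same recursion gives
\[
\E\|K_{T+1}\|_\F^2\le2a_{T+1}+\frac{2m}\lambda
\le\frac{2m}\lambda\big(2+\eta\lambda(T+1)\big)\le\frac{6m}\lambda q^{-T}.
\]
So the second term has mean square at most $24\lambda mq^T\le24\eta\lambda m$.
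Together, $\E\|(\widetilde K_T-K_\lambda)P\|_\F^2\le72\eta\lambda m$, which proves (b).

For the final statement, take $\eta=1/3$ and $\gamma=\lambda\epsilon\delta/(33mH)$ in
(a), or $\eta=\epsilon\delta/(72mH)$ in (b). Markov's inequality gives
$\kappa_\lambda\le1+\epsilon/H$ with probability at least $1-\delta$. Now apply
Theorem~\ref{thm:law}. \qed

\subsection{Proof of Theorem~\ref{thm:gva}}

\paragraph{The instance.}
Let $\vartheta=\sqrt\eta$, $A=\Rot(-\vartheta)$ and $B=\Rot(\vartheta)-A$. The initial
state is uniform on the unit circle with probability $2s$, and is zero otherwise. The
expert rotates the state, so this law is stationary and $\Sigma=sI$. The ridge solution
for $\lambda=s$ is $I/2$. With $\Delta_t=K_t-I/2$ and $J=\Rot(\pi/2)$, the learner's
closed loop is
\begin{equation}\label{eq:loop}
M_t=\cos\vartheta\,I+2\sin\vartheta\,J\Delta_t .
\end{equation}
With population gradients, $K_t=k_tI$ for some $k_t\in[0,1/2]$. Then $M_t$ is a convex
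combination of two rotations, so $\|M_t\|\le1$ and $\Reg(K_t)\le2s$.

\paragraph{Fluctuations of SGD.}
Let $a=1-2\eta s$, and let $V_t=xx^\top-sI$ for the sample used at step $t$. Then
$\E V_t=0$, $\E V_t^2\preceq sI$, and
\[
\Delta_{t+1}=a\Delta_t+\eta(I/2-\Delta_t)V_t .
\]
For $\eta\le1/2$, this gives $\E\|\Delta_{t+1}\|_\F^2\le a\E\|\Delta_t\|_\F^2+\eta^2s$,
and hence $\E\|\Delta_t\|_\F^2\le a^t+\eta$. Let
$Y_t=\frac\eta2\sum_{k<t}a^{t-1-k}V_k$. The condition on $t$ gives $a^t\le\eta^2$. By
orthogonality of martingale differences,
\[
\E\|\Delta_t-Y_t\|_\F^2\le a^{2t}+\eta^2s\sum_{k<t}a^{2(t-1-k)}(a^k+\eta)=O(\eta^2),
\]
uniformly in $s$ and $t$.

Expand $V_t$ in the basis $I$, $D=\diag(1,-1)$ and $JD$ of the symmetric matrices. Its
coordinates are uncorrelated, with variances $s(1-2s)/2$, $s/4$ and $s/4$. Thus
$Y_t/\sqrt\eta$ is a sum of independent centered terms of size $O(\sqrt\eta)$. Its
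coordinates are uncorrelated, with variances within a factor $1+O(\eta)$ of
\[
(1-2s)/32,\qquad 1/64,\qquad 1/64 .
\]
Take any sequence of admissible triples $(\eta,s,t)$ with $\eta\to0$, and pass to a
subsequence on which $s$ converges. By the Lindeberg central limit theorem,
$\Delta_t/\sqrt\eta$ converges to a centered Gaussian whose support contains $0$ and
$D$. Open neighborhoods of these points therefore have probability bounded below along
the subsequence. Since the sequence was arbitrary, there are $c,\eta_0>0$ such that
each of the events
\[
\|\Delta_t/\sqrt\eta\|<0.1\qquad\text{and}\qquad\|\Delta_t/\sqrt\eta-D\|<0.1
\]
has probability at least $c$ whenever $\eta\le\eta_0$.

\paragraph{Rollouts.}
On both events, $\lbc(K_t)=s\|I/2-\Delta_t\|_\F^2=(1+O(\sqrt\eta))s/2$. After
decreasing $\eta_0$, the singular values of $I-K_t$ lie in $[1/4,0.6]$, and the
following estimates hold.

On the first event, \eqref{eq:loop} gives $\|M_t\|\le\cos\vartheta+0.2\eta\le1$. Hence
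$\Reg(K_t)\le0.36\cdot2s\le s$.

On the second event, $J\Delta_t/\sqrt\eta$ is within $0.1$ of the symmetric matrix
$JD$, whose eigenvalues are $\pm1$. By the Bauer--Fike theorem and continuity, it has
an eigenvalue within $0.1$ of $1$. Therefore
$\rho(M_t)\ge\cos\vartheta+1.8\vartheta\sin\vartheta\ge1+\eta$. The expected cost at
step $H$ alone is at least $s\|M_t^{H-1}\|_\F^2/16\ge s(1+\eta)^{2H-2}/16$. \qed

\subsection{Proof of Proposition~\ref{prop:horizon}}

Let $b=10/\sqrt H\le1$. For $\sigma\in\{\pm1\}$ and $\vartheta\in\{0,\pm b/2\}$,
consider the dynamics and the expert
\[
x_{h+1}=\cos\vartheta\,x_h+\sin\vartheta\,\big(u_{h,2}-\sigma bu_{h,1}\big),\qquad
u_h=(x_h,\ \sigma bx_h+g_h),
\]
where $x_1,g_1,g_2,\dots$ are independent $\mathcal N(0,1/3)$ variables. The
demonstrations are stationary and satisfy \eqref{eq:moment}. The cost is
$(u_{h,1}-x_h)^2+x_h^2$, so the expert pays $1/3$ per step.

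The law of a pair depends only on $\sigma$, and the two laws have KL divergence $2b^2$.
By Pinsker's inequality, the two laws of the training set have total variation distance
at most $1/2$. Write the output as $K=(k_1,k_2)^\top$, and let $E_\sigma$ be the event
that $k_1\le1/2$ or $\sigma k_2\le0$. The events $E_1$ and $E_{-1}$ cover all outcomes.
So for some $\sigma$, the event $E_\sigma$ has probability at least $1/4$ under that
$\sigma$.

Suppose $E_\sigma$ occurs. If $k_1\le1/2$, then $\vartheta=0$ gives regret
$(k_1-1)^2/3\ge1/12$. Otherwise $|k_2-\sigma bk_1|\ge b/2$. For one of
$\vartheta=\pm b/2$, the closed-loop multiplier is then at least
\[
\cos(b/2)+(b/2)\sin(b/2)\ge1+b^2/10=1+10/H .
\]
The regret is then at least $\frac1{3H}\sum_{h=1}^H20(h-1)/H\ge3$. Thus one of the
three values of $\vartheta$ causes failure with probability at least $1/12$. \qed

\subsection{Proof of Theorem~\ref{thm:schedules}}

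\paragraph{Instances without gradient noise.}
Take $K_\star=I$ and $\Sigma=\diag(s_1,s_2)$, where
$0<s_1\le s_2\le\min\{2s_1,1/2\}$. Let $x_1=\sqrt2\,\Sigma^{1/2}e$, with $e$ uniform on
the unit circle. Use the plant \eqref{eq:plant}, where $A$ is any rotation and
$U=\Rot(j\pi/H)$ for an integer $j$ not divisible by $H$. Call such a $U$
\emph{admissible}. This is a planar instance.

Since $\sum_{h=1}^H\exp(2\pi\mathrm{i}jh/H)=0$, every trajectory satisfies
$\frac1H\sum_hx_hx_h^\top=\Sigma$. All minibatch gradients are therefore exact. The
output is $K=I-p(\Sigma)$, where $p$ is a polynomial of degree at most $T$ that depends
only on the method and satisfies $p(0)=1$.

\paragraph{The residual polynomial.}
Let $\tau=-p'(0)$. We claim that $\tau>0$ and that, for $0\le s\le\min\{1,1/\tau\}$,
\begin{equation}\label{eq:poly}
0\le p''(0)\le\tfrac43\tau^2,\qquad|p'''(s)|\le8\tau^3,\qquad p(s)\ge1-\tau s .
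\end{equation}
For type (i), $p=p_T$, where $p_0=p_{-1}=1$ and
$p_{t+1}=(1+\beta_t-\eta_ts)p_t-\beta_tp_{t-1}$. In monic form, this is the recurrence
for the characteristic polynomial of a real symmetric tridiagonal matrix with
off-diagonal entries $\sqrt{\beta_t/(\eta_t\eta_{t-1})}$. So all roots of $p$ are real.
For $s\le0$, induction gives $p_{t+1}(s)\ge p_t(s)\ge1$, so the roots $r_k$ are
positive. Thus $p(s)=\prod_k(1-s/r_k)$ and $\tau=\sum_k1/r_k$. Every factor lies in
$[0,1]$ when $s\le1/\tau$. This gives the last inequality in \eqref{eq:poly}, and
differentiating the product gives the other two.

For type (ii), $p(s)=\E(1-\eta s)^n$, where the random index $n$ has nondecreasing
probabilities on $\{0,\dots,T\}$. Its mean $\mu$ is at least $T/2$, and $\tau=\eta\mu$.
This gives the bound on $p'''$, and Bernoulli's inequality gives the bound on $p$. The
law of $n$ is a mixture of uniform laws on sets $\{k,\dots,T\}$. For those laws,
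$\E[n(n-1)]$ is a convex quadratic function of the mean, so it lies below its chord on
$[T/2,T]$. Averaging gives
\[
\E[n(n-1)]\le(T-1)(4\mu-T)/3\le4\mu^2/3,
\]
which completes the proof of \eqref{eq:poly}.

Let $p_{\max}=\max_{[0,1/2]}|p|$. Markov's inequality for polynomials of degree at most
$T$ states that $|p'|\le4T^2p_{\max}$ on $[0,1/2]$. We distinguish three cases.

\paragraph{Case 1: $\tau<1/2$.}
Take $\Sigma=I/2$ and $A=U$, so that $B=0$. Then $\Reg(K)=\lbc(K)=p(1/2)^2\ge9/16$.

\paragraph{Case 2: $p_{\max}>4$.}
By the derivative bound, some $s\in[1/(8T^2),1/2]$ has $|p(s)|\ge p_{\max}/2>2$. Take
$\Sigma=sI$ and $A=-U$. The closed loop is $(1-2p(s))U$, which expands every vector by
a factor of at least $3$. The last step alone gives
$\Reg(K)\ge8s\,9^{H-1}/H\ge9^{H-1}/(HT^2)$.

\paragraph{Case 3: $\tau\ge1/2$ and $p_{\max}\le4$.}
Here $\tau\le16T^2$. Take $s_i=i\alpha/\tau$ for $i=1,2$, where $\alpha\le1/8$ is a
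small absolute constant. Define
\[
\phi_i=1-p(s_i),\qquad\lambda_i=s_i(1-\phi_i)/\phi_i .
\]
Thus $\lambda_i$ is the ridge parameter that would learn the same fraction of direction
$i$. By \eqref{eq:kappa} and \eqref{eq:N},
\begin{equation}\label{eq:diag}
\kappa_\lambda(K)=1+\max_{i}\ \phi_i(1-\phi_i)
\Big(\frac\lambda{\lambda_i}+\frac{\lambda_i}\lambda-2\Big).
\end{equation}
Let $b=p''(0)/(2\tau^2)\in[0,2/3]$. Taylor's theorem and \eqref{eq:poly} give, with
absolute implied constants,
\[
\phi_i=i\alpha-b(i\alpha)^2+O(\alpha^3),\qquad
\lambda_i^{-1}=\tau\big(1+(1-b)i\alpha+O(\alpha^2)\big).
\]
Fix $\alpha$ small enough that $\phi_i(1-\phi_i)\ge\alpha/2$ and
$\lambda_1/\lambda_2\ge1+\alpha/4$. Every $\lambda$ differs from one of the $\lambda_i$
by a factor of at least $\sqrt{1+\alpha/4}$. So \eqref{eq:diag} gives
$\kappa(K)\ge1+c_1$ for an absolute constant $c_1>0$.

The proof of Theorem~\ref{thm:exact}(b) supplies rotations $A$ and $U$ whose closed
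loop satisfies $\rho(M)^2\ge1+c_1$. Replace $U$ by the nearest admissible rotation.
This changes $M$ by $O(1/H)$ and leaves $K$ unchanged. We have $\|M\|\le3$, and the
spectral radius is uniformly continuous on bounded sets of $2\times2$ matrices. Hence
$\rho(M)^2\ge1+c_1/2$ once $H\ge H_0$. Since $p(s_i)\ge1/2$,
\[
\Reg(K)\ge\frac1{4H}\E\|x_H\|^2\ge\frac{s_1}{4H}\rho(M)^{2H-2}
\ge\frac{\alpha\,(1+c_1/2)^{H-1}}{64HT^2}.
\]
In Cases 2 and 3, the regret is therefore at least $e^{cH}/T^2$ for suitable absolute
constants $c$ and $H_0$. \qed

\end{document}
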